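# EXIT TIMES ARE APPROXIMABLE WITHIN $O(\sqrt{\log n})$, AND METASTABLE SETS WITHIN A CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The characteristic exit time of a random walk from a set of nodes measures how well the set is separated from the rest of a graph. We consider the problem of finding a set of volume at most $s$ with the longest exit time, that is, of approximating the spectral profile. We give a polynomial-time algorithm that uses volume $(1+\eta)s$ and loses a factor $O(\sqrt{\log n})$. For polynomially small sets the previous factor was $O(\log n)$. Our guarantee holds for all target sets simultaneously, and the loss is also at most logarithmic in the number of slow modes of the target. We further show that all metastable sets of a reversible chain can be approximately listed in polynomial time, with exit and relaxation times that are worse by at most an absolute constant. Only a constant ratio between the two times is required, and the rest of the graph is arbitrary. Both results rest on a Hardy-type inequality for the optimizer of one semidefinite program.

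**Key words.** characteristic exit time, spectral profile, normalized cut, metastability, semidefinite programming, approximation algorithms

**AMS subject classifications.** 68W25, 60J10, 05C50, 62H30, 90C22

## 1. Introduction

Locating the regions in which a random walk becomes trapped is a basic task in data clustering and in the study of stochastic dynamical systems. A candidate region $A$ is commonly scored by its normalized cut. Gavish and Nadler [8] explained this score dynamically. If every node of $A$ is weakly connected to the outside, compared with the internal spectral gap of $A$, then the normalized cut is close to $1/\tau(A)$, where $\tau(A)$ is the characteristic exit time. They also stressed that the score ignores the internal structure of $A$, and may therefore miss clusters that live on different scales [15].

Their analysis concerns a given set. In this paper we ask how to *find* sets with long exit times. A size constraint is needed, since $\tau(A)$ grows with $A$. The resulting quantity,

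$$\Lambda(s)=\min\{1/\tau(A):\ 0<\operatorname{vol}(A)\le s\},$$

is the spectral profile of Goel, Montenegro, and Tetali [9]. Raghavendra, Steurer, and Tetali [20] approximated it within a factor $O(\log(\operatorname{vol}(V)/s))$, using volume $O(s)$. This factor is of order $\log n$ for polynomially small sets. Our first result is that, for any fixed $\eta>0$, one can find in polynomial time a set $B$ with

$$\operatorname{vol}(B)\le(1+\eta)s,\qquad \frac1{\tau(B)}\le O\big(\sqrt{\log n}\big)\,\Lambda(s). \tag{1.1}$$

In fact, the algorithm produces polynomially many sets $B$ such that *every* set $A$ of volume at most $s$ keeps its exit time, up to this factor, when intersected with one of them.

Our second result concerns *metastable* sets, in which the walk relaxes much faster than it exits. For these the dependence on $n$ disappears. We compute a list that contains an accurate copy of every metastable set, whatever its size and time scale. Earlier recovery guarantees for arbitrary graphs [17, 22] require a ratio of exit time to relaxation time that grows with the logarithm of the volume. We require only a large constant.

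Two known techniques enter the proof of (1.1). A walk that is run far beyond the exit time locates a set that is too large by a factor $K$, at a loss of order $\log n/\log K$ [2, 10, 16, 18]. Gaussian rounding of a semidefinite program reduces the volume by a factor $K$, at a loss of order $\log K$ [7, 20]. Applied one after the other, the losses multiply and give $\log n$ again. We make them add, and then take $\log K=\sqrt{\log n}$. What allows this is a single embedding of the graph that varies slowly on every small set with a long exit time. An entropy estimate for the walk conditioned not to exit shows that this property survives the first step.

Section 2 contains the definitions. The results are stated in section 3, compared with earlier work in section 4, and illustrated in section 5. They are proved in section 6, except for one key lemma that is proved in the appendix.

## 2. Preliminaries

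Let $(V,W)$ be a connected graph with $n\ge2$ nodes and a symmetric matrix $W$ of nonnegative rational weights. Self-loops are allowed. Put $d_x=\sum_yW_{xy}$, $D=\operatorname{diag}(d_x)$, and $\operatorname{vol}(A)=\sum_{x\in A}d_x$. The random walk has transition matrix $P=D^{-1}W$, and $L=I-P$.

### 2.1. The exit time of a set

For nonempty $A\subseteq V$, let $L_A$ be the principal submatrix of $L$ on $A$, with eigenvalues

$$\lambda_1(A)\le\lambda_2(A)\le\dots\le\lambda_{|A|}(A)\le2 .$$

**Definition 2.1.** The *characteristic exit time* and the *normalized cut* of $A$ are

$$\tau(A)=\frac1{\lambda_1(A)},\qquad \operatorname{Ncut}(A)=\frac{1}{\operatorname{vol}(A)}\sum_{x\in A,\ y\notin A}W_{xy}.$$

Thus $\tau(A)$ is the quantity $\tau_{A\to V\setminus A}$ of [8], and $1/\tau(A)\le\operatorname{Ncut}(A)$.

### 2.2. Notation

For scalar or vector-valued functions on $V$, write

$$\langle f,g\rangle=\sum_xd_x\,f(x)\cdot g(x),\qquad \mathcal E(f)=\langle f,Lf\rangle=\frac12\sum_{x,y}W_{xy}|f(x)-f(y)|^2,$$

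and $\|f\|^2=\langle f,f\rangle$. The functional $\sqrt{\mathcal E}$ is a seminorm, and composing $f$ with a 1-Lipschitz map does not increase it. If $f$ is scalar and $w_x$ is a unit vector in a Hilbert space whenever $f(x)\ne0$, expanding the square gives

$$\mathcal E(fw)=\mathcal E(f)+\sum_{x,y}W_{xy}f(x)f(y)(1-w_x\cdot w_y). \tag{2.1}$$

The eigenvalue $\lambda_1(A)$ is the minimum of $\mathcal E(f)/\|f\|^2$ over $f$ supported in $A$. We denote by $u_A$ a nonnegative minimizer of unit norm. The measure with weights $d_xu_A(x)$ is proportional to a quasi-stationary distribution on $A$. For $A\ne V$, considering a path from the maximum of $u_A$ to $V\setminus A$ shows that

$$\lambda_*:=\frac{w_{\min}}{n\operatorname{vol}(V)}\le\lambda_1(A)\le1,$$

where $w_{\min}$ is the smallest positive weight. Note that $\log(1/\lambda_*)$ is polynomial in the input size.

For $t>0$ let $R_t=(I+tL)^{-1}$. This matrix is stochastic and self-adjoint, so it preserves $\sum_xd_xf(x)$. Let $R_{t,A}=(I+tL_A)^{-1}$, extended by zero. Expanding in powers of $P$ shows that $0\le R_{t,A}\le R_t$ entrywise.

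The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

### 2.3. The internal time scales

The *number of slow modes* of $A$ is

$$r(A)=\#\{j\le|A|:\ \lambda_j(A)<3\lambda_1(A)\},$$

and we set

$$m(A)=\min\Big\{\sqrt{\log(2|A|)},\ \log(2r(A))\Big\}.$$

The *separation of time scales* is $\delta(A)=\lambda_1(A)/\lambda_2(A)$, with the convention $\lambda_2(A)=2$ for a single node. A set is called metastable when $\delta(A)$ is small; see [5, 6, 12] for this and closely related criteria. Expansion in the eigenvectors of $L_A$ gives, for every vector-valued $\Phi$ supported in $A$,

$$\min_e\|\Phi-u_Ae\|^2\le\frac{\mathcal E(\Phi)}{\lambda_2(A)}, \tag{2.2}$$

where $e$ ranges over constant vectors.

## 3. Main results

The first theorem makes no assumption on the graph or on the target sets.

**Theorem 3.1.** *There is a randomized polynomial-time algorithm that, given $(V,W)$, $0<s<\operatorname{vol}(V)$, and $0<\eta\le1$, outputs a family $\mathcal B$ of sets of volume at most $(1+\eta)s$. With probability at least $1-2^{-n}$, for every nonempty $A$ with $\operatorname{vol}(A)\le s$ there is $B\in\mathcal B$ that meets $A$ and satisfies*

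$$\frac1{\tau(B)}\le\frac1{\tau(A\cap B)}\le\frac C\eta\Big(m(A)+\log\frac1\eta\Big)\frac1{\tau(A)}. \tag{3.1}$$

**Corollary 3.2.** *Fix $0<\eta\le1$, and let $\min_xd_x\le s<\operatorname{vol}(V)/(1+\eta)$. In randomized polynomial time one can find a set $B$ satisfying (1.1), and a nonempty $B'\subseteq B$ such that*

$$\operatorname{Ncut}(B')\le C_\eta\sqrt{m(A)\operatorname{Ncut}(A)}\qquad\text{whenever }0<\operatorname{vol}(A)\le s .$$

For a metastable set we recover the set itself, together with both of its time scales.

**Theorem 3.3.** *There are an absolute constant $\delta_0>0$ and a deterministic polynomial-time algorithm that, given $(V,W)$, outputs a family $\mathcal M$ with the following property. For every nonempty $A\ne V$ with $\delta(A)\le\delta_0$ there is $B\in\mathcal M$ such that*

1. *$\lambda_1(B)\le C\lambda_1(A)$ and $\lambda_2(B)\ge\lambda_2(A)/C$;*
2. *$\|u_B-u_A\|^2\le C\delta(A)$ and $\operatorname{vol}(B\setminus A)\le C\delta(A)\operatorname{vol}(A)$.*

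In particular $\delta(B)\lesssim\delta(A)$. Hence the best separation of time scales among sets of volume at most $s$ can be approximated within a constant factor, using volume $2s$.

For a connected set $A$ with at least two nodes, let $\Gamma^A$ be the spectral gap of the walk on the induced subgraph, as in [8].

**Corollary 3.4.** *If $A\neq V$ and $\operatorname{Ncut}(A)\le\delta\,\Gamma^A$ with $\delta\le\delta_0/2$, then some $B\in\mathcal M$ satisfies the conclusions of Theorem 3.3 and*

$$\operatorname{vol}(A\triangle B)\le C\delta\operatorname{vol}(A).$$

## 4. Discussion

The hypothesis of Corollary 3.4 is, up to its constant, an averaged form of the node-by-node hypothesis of [8]. Thus sufficiently weakly connected sets, for which the normalized cut was shown there to be an inverse exit time, can all be found efficiently.

### 4.1. Limitations

The algorithms solve semidefinite programs on the whole graph, and we have not optimized their running times or constants. Reversibility is used throughout, and the volume bound is exceeded slightly.

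As is customary, we describe the algorithms with exact optimizers and exact Gaussian samples. Optimality is used only through comparisons with explicit competitors. Solving the programs to an accuracy exponentially small in the input size, which takes polynomial time, therefore affects only the constants.

### 4.2. Sharpness of the bounds

We do not know whether $\sqrt{\log n}$ is optimal in (1.1). A constant factor is not expected, in view of the small-set expansion hypothesis [19].

The obstacle is purely computational: there always *exist* at most $n+1$ sets of volume at most $s$ that satisfy (3.1) with the factor 2. To see this, restrict the program (6.1) below to matrices $X=\sum_i\varphi_i\varphi_i^\top$ in which each $\varphi_i$ has support of volume at most $s$. By Carathéodory's theorem, applied to the diagonal and the objective, some optimizer has at most $n+1$ terms. The proof of Lemma 6.1 applies unchanged and gives $\sum_i\mathcal E(u_A\varphi_i)\le2\lambda_1(A)$, whereas $\sum_i\|u_A\varphi_i\|^2=1$.

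The error in Corollary 3.4 has the optimal order. If all $W_{xy}=1$, every set of $(1-\delta)n$ nodes has $\operatorname{Ncut}=\delta$ and $\Gamma^A=1$. For fixed small $\delta$, exponentially many sets are needed to approximate all of these within $\delta n/2$ nodes.

### 4.3. Comparison to previous approximation bounds

The bound (1.1) improves on [20] once $\log(\operatorname{vol}(V)/s)$ is large compared with $\sqrt{\log n}$. Random walk algorithms avoid the logarithm by allowing a polynomially larger volume. For example, Oveis Gharan and Trevisan [18] find a set of volume at most $2s^{1+\epsilon}$ and normalized cut at most $\sqrt{2\operatorname{Ncut}(A)/\epsilon}$; see also [10, 16]. At volume $O(s)$ this gives $O(\sqrt{\operatorname{Ncut}(A)\log s})$. Corollary 3.2 replaces $\log s$ by $m(A)$, which is at most $\sqrt{\log 2n}$ and is bounded when $A$ has boundedly many slow modes.

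The size-constrained normalized cut has approximation algorithms of its own [1, 4], but these do not approximate exit times. Outside the regime of [8] the two measures can be far apart. An arc of $k$ nodes in a long cycle has $\operatorname{Ncut}=1/k$ and $1/\tau\approx\pi^2/(2k^2)$.

Higher-order Cheeger inequalities, whose sharp form is due to Li [13], produce small sets from the eigenvalues of the whole graph. Our parameters $r(A)$ and $\delta(A)$ depend only on the submatrix $L_A$.

### 4.4. Sensitivity to internal structure

Nadler and Galun [15] proposed judging clusters by their internal relaxation times. Blassel, Lelièvre, and Stoltz [6] optimize the separation of time scales for diffusions by local deformations of the domain. Theorem 3.3 shows that on finite reversible chains this objective admits a global guarantee.

The closest recovery results we know are those of Zhu, Lattanzi, and Mirrokni [22] and Orecchia and Zhu [17]. In spectral terms they assume $\operatorname{Ncut}(A)\lesssim\Gamma^A/\log\operatorname{vol}(A)$, so that a walk started at one node mixes in $A$ before leaving it. Corollary 3.4 removes the logarithm. Their algorithms, on the other hand, are local and much faster.

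The use of expansion to force semidefinite vectors together appears in [3] and, for planted cuts, in [14]. In our setting $A$ may contribute a negligible part of the objective, so a local estimate is needed.

### 4.5. Analogy to harmonic maps

That estimate, Lemma 6.1, is a discrete counterpart of $\int f^2|\nabla v|^2\le\int|\nabla f|^2$. Up to a dimensional constant, this is the stability inequality for energy-minimizing maps $v$ into a sphere [21]. Here a spreading constraint prevents $v$ from being constant, and the inequality holds for all $f$ whose support is small enough.

## 5. An example

The mechanism is easiest to see when every node of $A$ sends the same fraction $\varepsilon$ of its weight outside $A$. The rest of the graph is arbitrary. Then $u_A$ is constant on $A$, and

$$\lambda_1(A)=\operatorname{Ncut}(A)=\varepsilon,\qquad\lambda_2(A)=\varepsilon+(1-\varepsilon)\Gamma^A .$$

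Let $X_{xy}=v_x\cdot v_y$ solve (6.1) with $s=\operatorname{vol}(A)$, and let $\bar v$ be the degree-weighted mean of $v$ on $A$. The Poincaré inequality on $A$, and Lemma 6.1 with $f=1_A$, give

$$(1-\varepsilon)\Gamma^A s\,(1-|\bar v|^2)\le\frac12\sum_{x,y\in A}W_{xy}|v_x-v_y|^2\le\varepsilon s .$$

Put $\delta'=\varepsilon/((1-\varepsilon)\Gamma^A)$. The mean of $1-X_{xy}^2$ over $A\times A$ is then at most $2\delta'$. By (6.2), the total mass $\sum_yd_yX_{xy}^2$ of each row is at most $s$, so little of it lies outside $A$. Averaging over $x\in A$ in proportion to degree, we obtain

$$\mathbb E_x\operatorname{vol}\big(A\,\triangle\,\{y:X_{xy}^2>1/2\}\big)\le8\delta'\operatorname{vol}(A).$$

For $\Gamma^A=1/2$ and $\varepsilon=10^{-3}$ the error is below two percent, for every $n$.

Suppose, for comparison, that $A$ is a bounded-degree expander on $\sqrt n$ nodes and that all $d_x$ are comparable. A walk needs order $\log n$ steps to spread over $A$, and it stays that long with probability $n^{-\Theta(\varepsilon)}$. For large $n$ the hypothesis of [17, 22] fails, and the bound $O(\varepsilon\log n)$ of [20] exceeds the trivial bound 1.

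## 6. Proof of the main results

### 6.1. Passing to a semidefinite program

Given $s>0$, let $X$ be an optimizer of

$$\max\ \sum_{x,y}W_{xy}X_{xy}\quad\text{subject to}\quad 0\preceq D^{1/2}XD^{1/2}\preceq sI,\qquad X_{xx}=\begin{cases}1,&d_x\le s,\\0,&d_x>s.\end{cases} \tag{6.1}$$

The diagonal matrix with these entries is feasible. Prescribing only the trace of $D^{1/2}XD^{1/2}$, in place of the diagonal, would give the usual spectral relaxation.

Write $X_{xy}=v_x\cdot v_y$ with $v_x\in\mathbb R^n$. These are unit vectors on every set of volume at most $s$. The matrix $\sum_yd_yv_yv_y^\top$ has the same nonzero eigenvalues as $D^{1/2}XD^{1/2}$. Hence the functions $h_x(y)=X_{xy}^2$ satisfy

$$0\le h_x\le1,\qquad\sum_yd_yh_x(y)\le s. \tag{6.2}$$

Define

$$\mathcal T(f)=\sum_{x,y}W_{xy}f(x)f(y)(1-X_{xy}),$$

which is nonnegative when $f\ge0$.

**Lemma 6.1.** *If the support of a scalar function $f$ has volume at most $s$, then $\mathcal T(f)\le\mathcal E(f)$. Consequently $\mathcal E(fv)\le2\mathcal E(f)$.*

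*Proof.* For small $\epsilon>0$ put $c_x=(1-\epsilon f(x)^2)^{1/2}$ and

$$X'_{xy}=c_xc_yX_{xy}+\epsilon f(x)f(y).$$

This matrix is positive semidefinite and has the same diagonal as $X$. For any $a\in\mathbb R^V$, the constraint on $X$ and the Cauchy–Schwarz inequality on the support of $f$ give

$$\sum_{x,y}d_xd_ya_xa_yX'_{xy}\le s\sum_xd_xc_x^2a_x^2+\epsilon s\sum_xd_xf(x)^2a_x^2=s\sum_xd_xa_x^2 .$$

So $X'$ is feasible, and the derivative of the objective at $\epsilon=0$ is nonpositive:

$$\sum_{x,y}W_{xy}\Big(f(x)f(y)-\frac{f(x)^2+f(y)^2}2X_{xy}\Big)\le0 .$$

After rearranging, $\mathcal T(f)\le\frac12\sum_{x,y}W_{xy}X_{xy}(f(x)-f(y))^2\le\mathcal E(f)$. The second claim follows from (2.1). ∎

### 6.2. Localization

Let $\mathcal N$ consist of all superlevel sets of the functions $R_t^j1_x$ and $R_t^jh_x$, where

$$x\in V,\qquad 1\le j\le\lceil\log_24n\rceil,\qquad t\in\{1,2,4,\dots\},\quad t\le1/\lambda_* .$$

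This family can be computed in polynomial time. The following key lemma is proved in the appendix.

**Lemma 6.2.** *Let $0<\operatorname{vol}(A)\le s<\operatorname{vol}(V)$. There are $N\in\mathcal N$ and a function $F\ge0$ of unit norm, supported in $A\cap N$, such that*

$$\operatorname{vol}(N)\le e^{Cm(A)}s,\qquad\mathcal E(F)\lesssim m(A)\lambda_1(A),\qquad\mathcal T(F)\lesssim\lambda_1(A).$$

The last bound contains no factor $m(A)$. This is why the loss in the next step is additive.

### 6.3. Reducing the volume

We use a smooth version of Gaussian threshold rounding [7, 20]. The volume estimate follows the argument in [4].

For a set $N$ put

$$K=\max\{1,\operatorname{vol}(N)/s\},\qquad\theta=\Big(\frac{128}\eta\log\frac{8K}\eta\Big)^{1/2}.$$

Let $\psi(\xi)=\sqrt{2\theta/\pi}\,\sin(\theta(\xi-\theta))$ on $[\theta,\theta+\pi/\theta]$, and $\psi=0$ elsewhere. Then $\int\psi^2=1$ and $\int\psi'^2=\theta^2$.

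For $y\in N$ with $v_y\ne0$, define a law $\mathbb P_y$ on vectors $g\in\mathbb R^n$ as follows. The coordinate $g\cdot v_y$ has density $\psi^2$, and the component orthogonal to $v_y$ is an independent standard Gaussian. Set

$$B_g=\{z\in N:\ g\cdot v_z>\theta\}.$$

**Lemma 6.3.** *Let $F\ge0$ have unit norm and be supported in $A\cap N$, where $\operatorname{vol}(A)\le s$. For some $y\in A\cap N$, with $\mathbb P_y$-probability at least $1/2$, the set $A\cap B_g$ is nonempty and*

$$\operatorname{vol}(B_g)\le(1+\eta)s,\qquad\lambda_1(A\cap B_g)\le4\big(\mathcal E(F)+4\theta^2\mathcal T(F)\big).$$

*Proof.* We first bound the volume under any $\mathbb P_y$. By (6.2), the nodes $z$ with $X_{yz}>1-\eta/8$ have total volume at most $(1-\eta/8)^{-2}s\le(1+\eta/2)s$.

Consider any other $z$ with $v_z\neq0$, and write $\rho=X_{yz}$. Given $\xi=g\cdot v_y$, the variable $g\cdot v_z$ is Gaussian with mean $\rho\xi$ and variance at most $2(1-\rho)$. Since $(1-\rho)\theta^2\ge2\pi$,

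$$\theta-\rho\xi\ge(1-\rho)\theta-\pi/\theta\ge(1-\rho)\theta/2 .$$

Therefore $\mathbb P_y(z\in B_g)\le e^{-(1-\rho)\theta^2/16}\le\eta/(8K)$. These nodes contribute expected volume at most $\eta s/8$. By Markov's inequality, the volume bound holds with probability at least $3/4$.

Next let $\gamma$ be the standard Gaussian density and $\chi=\psi/\sqrt\gamma$. Then $\int\chi^2\gamma=1$ and

$$\int\chi'^2\gamma=\int(\psi'+\xi\psi/2)^2\,d\xi\le\Big(\theta+\frac{\theta+\pi/\theta}2\Big)^2\le4\theta^2 .$$

Let $b_k$ be the coefficients of $\chi$ in the orthonormal Hermite basis. For a standard Gaussian $g$ and unit vectors $v_x,v_z$,

$$1-\mathbb E\,\chi(g\cdot v_x)\chi(g\cdot v_z)=\sum_kb_k^2(1-X_{xz}^k)\le(1-X_{xz})\sum_kkb_k^2\le4\theta^2(1-X_{xz}).$$

The function $F_g(z)=F(z)\chi(g\cdot v_z)$ is supported in $A\cap B_g$. By (2.1),

$$\mathbb E\|F_g\|^2=1,\qquad\mathbb E\,\mathcal E(F_g)\le\mathcal E(F)+4\theta^2\mathcal T(F).$$

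Let $\mathbb P$ have density $\|F_g\|^2$ with respect to the Gaussian measure. Under $\mathbb P$ we have $F_g\ne0$ almost surely, and the mean of $\mathcal E(F_g)/\|F_g\|^2$ is at most $\mathcal E(F)+4\theta^2\mathcal T(F)$. So the eigenvalue bound holds with $\mathbb P$-probability at least $3/4$.

Finally, $\mathbb P$ is the mixture $\sum_yd_yF(y)^2\,\mathbb P_y$. Both bounds thus hold with probability at least $1/2$ under $\mathbb P$, and hence under some $\mathbb P_y$. ∎

*Proof of Theorem 3.1.* For each $N\in\mathcal N$ and each $y\in N$ with $v_y\ne0$, draw $2n$ independent vectors from $\mathbb P_y$. Let $\mathcal B$ consist of the resulting sets $B_g$ that are nonempty and have volume at most $(1+\eta)s$.

Fix $A$, and take $N$ and $F$ from Lemma 6.2. Since $m(A)\ge\log2$, we have $\theta^2\lesssim\eta^{-1}(m(A)+\log(1/\eta))$. By Lemma 6.3, some $B\in\mathcal B$ satisfies (3.1), except with probability at most $2^{-2n}$. A union bound over $A$ completes the proof. ∎

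*Proof of Corollary 3.2.* Let $B\in\mathcal B$ have the longest exit time. The Cheeger inequality with Dirichlet boundary conditions (see [9, 11]) states that some nonempty superlevel set $B'\subseteq B$ of $u_B$ has $\operatorname{Ncut}(B')\le\sqrt{2\lambda_1(B)}$. Combine this with (3.1) and $\lambda_1(A)\le\operatorname{Ncut}(A)$. ∎

### 6.4. Metastable sets

*Proof of Theorem 3.3.* Fix $A$, and write $\lambda=\lambda_1(A)$ and $\delta=\delta(A)\le\delta_0$, with $\delta_0$ sufficiently small. We construct $B$ from the graph and three parameters $s,x,\kappa$. We then show that polynomially many choices of these parameters cover all $A$.

*Step 1: $u_A$ is nearly a multiple of an indicator.* This step is in the spirit of the step-function approximations of [11]. Choose $b>0$ with $\|(u_A-b)_+\|=1/2$, and put $\alpha=\langle(u_A-b)_+,u_A\rangle$. By (2.2),

$$\|(u_A-b)_+-\alpha u_A\|^2\le\delta ,$$

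and so $1/4\le\alpha\le1/2$. Let $c=b/(1-\alpha)$. For $\xi\ge0$,

$$|(\xi-b)_+-\alpha\xi|\ge\tfrac14\operatorname{dist}(\xi,\{0,c\}).$$

Put $u=u_A/c$, $S=\{u>1/2\}\subseteq A$, and $a=\operatorname{vol}(S)$. It follows that $\|u-1_S\|^2\le16\delta\|u\|^2$. Hence

$$a/2\le\|u\|^2\le2a,\qquad\|u-1_S\|^2\lesssim\delta a,\qquad\mathcal E(u)\lesssim\lambda a. \tag{6.3}$$

*Step 2: a row of $X$ reveals $S$.* Solve (6.1) with any $s\in[a,(1+\delta)a]$. The function $f=(2u-1)_+$ is supported in $S$, with $\|f-1_S\|^2\lesssim\delta a$ and $\mathcal E(f)\lesssim\lambda a$.

By Lemma 6.1 and (2.2), there is a vector $e$ with $\|fv-ue\|^2\lesssim\delta a$ and $|e|\le\|f\|/\|u\|\lesssim1$. Together with (6.3), this gives $\|1_S(v-e)\|^2\lesssim\delta a$. If $x\in S$ minimizes $|v_x-e|$, then

$$\sum_{y\in S}d_y(1-h_x(y))\le\sum_{y\in S}d_y|v_y-v_x|^2\lesssim\delta a .$$

By (6.2) and $s\le(1+\delta)a$, also $\sum_{y\notin S}d_yh_x(y)\lesssim\delta a$. Thus $\|h_x-1_S\|^2\lesssim\delta a$.

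*Step 3: smoothing.* Let $\kappa$ be the power of two in $(\lambda_2(A)/8,\lambda_2(A)/4]$, so that $\lambda/8<\kappa\delta\le\lambda/4$. The function $p=R_{1/\kappa}h_x$ takes values in $[0,1]$ and minimizes $\mathcal E(p)+\kappa\|p-h_x\|^2$. Comparison with $u$ gives $\mathcal E(p)\lesssim\lambda a$ and $\|p-1_S\|^2\lesssim\delta a$. Therefore $U=\{p>1/2\}$ and $q=(2p-1)_+$ satisfy

$$\operatorname{vol}(U\triangle S)\lesssim\delta a,\qquad\|q-1_S\|^2\lesssim\delta a,\qquad\mathcal E(q)\lesssim\lambda a. \tag{6.4}$$

*Step 4: removing the other slow modes.* Let the vector field $Y$ minimize $\mathcal E(Y)-\kappa\|Y\|^2$ subject to

$$Y=0\text{ outside }U,\qquad|Y(y)|\le1\text{ for all }y,\qquad\sum_yd_yY(y)=0 .$$

This is a semidefinite program in the Gram matrix of $Y$. Define

$$B=\{y\in U:\ |Y(y)|<1/2\}.$$

Suppose that $\varphi$ is supported in $B$, with $|\varphi|\le1/2$ and $\sum_yd_y\varphi(y)=0$. Appending $\varphi$ to $Y$ as a new coordinate preserves feasibility, so $\mathcal E(\varphi)\ge\kappa\|\varphi\|^2$. Provided that $B$ is nonempty, which we check below, the Courant–Fischer theorem gives

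$$\lambda_2(B)\ge\kappa>\lambda_2(A)/8. \tag{6.5}$$

We claim that $Y$ is small. Comparison with the zero field gives $\mathcal E(Y)\le\kappa\|Y\|^2$. The field $\Phi=\min(u,1)Y$ is supported in $A$. Both factors are bounded by 1, so $\sqrt{\mathcal E(\Phi)}\le\sqrt{\mathcal E(Y)}+\sqrt{\mathcal E(u)}$. By (2.2),

$$\min_e\|\Phi-ue\|\le\tfrac12\|Y\|+C\sqrt{\delta a}.$$

Moreover $\|Y-\Phi\|\le\|1_U-u\|\lesssim\sqrt{\delta a}$. Since $Y$ has mean zero and $\|Y\|^2\le\operatorname{vol}(U)\lesssim a$, its projection on $u$ has norm

$$\frac{1}{\|u\|}\Big|\sum_yd_y\big(u(y)-1_U(y)\big)Y(y)\Big|\lesssim\sqrt{\delta a}.$$

These three estimates give $\|Y\|\le\frac12\|Y\|+C\sqrt{\delta a}$. Hence $\|Y\|^2\lesssim\delta a$ and $\mathcal E(Y)\lesssim\lambda a$.

The function $\tilde q=(q-2|Y|)_+$ is supported in $B$. By (6.4),

$$\|\tilde q-1_S\|^2\lesssim\delta a,\qquad\mathcal E(\tilde q)\lesssim\lambda a .$$

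So $B$ is nonempty and $\lambda_1(B)\lesssim\lambda$. With (6.5), this proves part 1.

By (2.2) for $B$ and (6.5), the angle between the nonnegative functions $\tilde q$ and $u_B$ is $O(\sqrt\delta)$. By (6.3), so is the angle between $\tilde q$ and $u_A$. Finally $B\setminus A\subseteq U\setminus S$. This proves part 2.

*Step 5: the parameters.* There are $n$ choices of $x$ and $O(\log(1/\lambda_*))$ choices of $\kappa$. A geometric grid for $s$ would be too large when $\delta$ is exponentially small, so we first locate $a$ approximately.

Keep only the edges of weight at least $16n^2\mathcal E(u)$. Across each of them $u$ changes by at most $1/(4n)$. Some component $Z$ of the resulting graph has $\operatorname{vol}(Z\cap S)\ge a/n$. On this component $u>1/4$, so $\operatorname{vol}(Z\setminus S)\lesssim\delta a$ by (6.3).

All edges leaving $Z$ were discarded, so $\mathcal E(1_Z)\lesssim n^4\lambda a$. Apply (2.2) to $\min(u,1)1_Z$ and use (6.3). For some scalar $e$,

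$$\frac{\operatorname{vol}(S\setminus Z)}n\le\frac{\operatorname{vol}(S\cap Z)\operatorname{vol}(S\setminus Z)}a\le\|1_S(1_Z-e)\|^2\lesssim n^4\delta a .$$

Thus $\operatorname{vol}(Z)/2\le a\le n\operatorname{vol}(Z)$ and $|a-\operatorname{vol}(Z)|\lesssim n^6\delta\operatorname{vol}(Z)$. Let $\delta'$ be the power of two in $(\delta/2,\delta]$. Then one of the numbers

$$s=\operatorname{vol}(Z)(1+i\delta'/2),\qquad i\in\mathbb Z,\quad|i|\le Cn^6,$$

lies in $[a,(1+\delta)a]$.

As the weight threshold varies, the components form a laminar family, so there are fewer than $2n$ candidates for $Z$. Since $\delta\ge\lambda_*/2$, there are $O(\log(1/\lambda_*))$ candidates for $\delta'$. The algorithm tries all resulting triples $(s,x,\kappa)$ with $s>0$, and outputs every nonempty $B$ obtained. ∎

*Proof of Corollary 3.4.* Let $d_x^{\rm in}=\sum_{y\in A}W_{xy}$. If $f$ is supported in $A$ and $\sum_xd_x^{\rm in}f(x)=0$, then

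$$\mathcal E(f)\ge\Gamma^A\sum_xd_x^{\rm in}f(x)^2+\sum_x(d_x-d_x^{\rm in})f(x)^2\ge\frac{\Gamma^A}2\|f\|^2,$$

because $\Gamma^A\le2$. Hence $\lambda_2(A)\ge\Gamma^A/2$ and $\delta(A)\le2\delta$. Take $B$ from Theorem 3.3.

By (2.2), the unit vector $1_A/\sqrt{\operatorname{vol}(A)}$ is within $O(\sqrt\delta)$ of $u_A$, and therefore of $u_B$. Since $u_B$ vanishes on $A\setminus B$, we get $\operatorname{vol}(A\setminus B)\lesssim\delta\operatorname{vol}(A)$. The bound on $\operatorname{vol}(B\setminus A)$ is part of the theorem. ∎

## Appendix

We prove Lemma 6.2 by two constructions, one for each term in $m(A)$. We may replace $A$ by a connected component that attains $\lambda_1(A)$, as this increases neither $|A|$ nor $r(A)$. Write $\lambda=\lambda_1(A)$ and $u=u_A$, so that $u>0$ on $A$. The weights $\mu_x=d_xu(x)^2$ form a probability distribution on $A$.

Let $t$ be the power of two with $1/2<t\lambda\le1$. It is one of the values used to define $\mathcal N$. Abbreviate $R=R_t$ and $R_A=R_{t,A}$.

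**Lemma A.1.** *Let $J=\lceil\sqrt{\log(2|A|)}\rceil$. There are $N\in\mathcal N$ and a nonzero $F\ge0$ supported in $A\cap N$ such that*

$$\operatorname{vol}(N)\le2^{J+2}s,\qquad\mathcal E(F)\le24J\lambda\|F\|^2,\qquad\mathcal T(F)\le8\lambda\|F\|^2 .$$

*Proof.* The walk conditioned never to leave $A$ is described by the operator

$$\hat L\varphi=u^{-1}(L_A-\lambda)(u\varphi),\qquad\hat L\varphi(y)=\frac1{\mu_y}\sum_{z\in A}W_{yz}u(y)u(z)\big(\varphi(y)-\varphi(z)\big).$$

It is self-adjoint in $\ell^2(\mu)$, and its quadratic form $\hat{\mathcal E}$ satisfies

$$\mathcal E(u\varphi)=\lambda\|u\varphi\|^2+\hat{\mathcal E}(\varphi). \tag{A.1}$$

Put $t'=t/(1+t\lambda)\ge1/(4\lambda)$ and $Q=(I+t'\hat L)^{-1}$. Then $Q$ is a positive stochastic matrix on $A$, and $Q\varphi=(1+t\lambda)u^{-1}R_A(u\varphi)$.

For $x\in A$ let $q_j^x=Q^j1_x/\mu_x$. This is a probability density with respect to $\mu$, and $q_j^x(y)=q_j^y(x)$. Since $R_A\le R$,

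$$u(x)u(y)q_j^x(y)\le2^j\,\frac{(R^j1_x)(y)}{d_x}. \tag{A.2}$$

Consider the mutual information between the initial position and the position after $j$ steps,

$$I_j=\sum_{x,y\in A}\mu_x\mu_y\,q_j^x(y)\log q_j^x(y).$$

It is nonnegative, and $I_0$ is the entropy of $\mu$, which is at most $\log|A|$.

We have $q_{j-1}^x-q_j^x=t'\hat Lq_j^x$. The convexity of $\xi\log\xi$ and the inequality $(\xi-\zeta)(\log\xi-\log\zeta)\ge4(\sqrt\xi-\sqrt\zeta)^2$ give

$$I_{j-1}-I_j\ge t'\sum_{x,y}\mu_x\mu_y\,(\hat Lq_j^x)(y)\log q_j^x(y)\ge4t'\sum_x\mu_x\hat{\mathcal E}\Big(\sqrt{q_j^x}\Big).$$

Summing over $1\le j\le J$, we find an index $j$ with

$$\sum_x\mu_x\hat{\mathcal E}\Big(\sqrt{q_j^x}\Big)\le\frac{\lambda\log|A|}J\le J\lambda .$$

Fix this $j$, and define $G_x=u(x)\,u\sqrt{q_j^x}$, extended by zero outside $A$. By the symmetry of $q_j$ and (A.1),

$$\sum_{x\in A}d_xG_x(y)^2=u(y)^2,\qquad\sum_{x\in A}d_x\mathcal E(G_x)\le(1+J)\lambda. \tag{A.3}$$

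We truncate these functions by setting

$$F_x=\Big(G_x-\tfrac14\big(u(x)u+1/s\big)\Big)_+ .$$

If $F_x(y)>0$, then $y\in A$ and $G_x(y)>\frac12\sqrt{u(x)u(y)/s}$. Equivalently, $u(x)u(y)q_j^x(y)>1/(4s)$. By (A.2), $F_x$ is supported in

$$N_x=\big\{R^j1_x/d_x>2^{-j-2}/s\big\}\in\mathcal N .$$

Since $\sum_yd_y(R^j1_x)(y)=d_x$, this set has volume at most $2^{j+2}s$.

It remains to choose $x$. In $\ell^2(A\times A,d\otimes d)$, the function $G_x(y)$ has norm 1, and the subtracted function has norm at most $1/2$. Hence

$$\sum_xd_x\|F_x\|^2\ge\tfrac14 .$$

Subtracting a constant and taking the positive part do not increase $\mathcal E$. So (A.3) and the triangle inequality give

$$\sum_xd_x\mathcal E(F_x)\le\big(\sqrt{1+J}+\tfrac14\big)^2\lambda\le3J\lambda .$$

By $0\le F_x\le G_x$, (A.3), and the Cauchy–Schwarz inequality, $\sum_xd_xF_x(y)F_x(z)\le u(y)u(z)$. Lemma 6.1 then yields

$$\sum_xd_x\mathcal T(F_x)\le\mathcal T(u)\le\lambda .$$

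Consequently some $F_x\ne0$ satisfies $\mathcal E(F_x)/(3J)+\mathcal T(F_x)\le8\lambda\|F_x\|^2$. Both terms on the left are nonnegative, and the lemma follows. ∎

**Lemma A.2.** *Let $r=r(A)$ and $J=\lceil\log_24r\rceil$. There are $N\in\mathcal N$ and a nonzero $F\ge0$ supported in $A\cap N$ such that*

$$\operatorname{vol}(N)\le4\cdot16^Js,\qquad\mathcal T(F)\le\mathcal E(F)\le16\lambda\|F\|^2 .$$

*Proof.* Define a positive semidefinite operator on $\ell^2(A,d)$ by

$$(\sigma f)(x)=\sum_{y\in A}d_y\,u(x)u(y)X_{xy}f(y).$$

It has trace 1, and $\operatorname{tr}(L_A\sigma)=\mathcal E(uv)\le2\lambda$ by Lemma 6.1. Let $\Pi$ be the projection on the $r$ slow modes of $L_A$. Then

$$\lambda\operatorname{tr}(\Pi\sigma)+3\lambda\big(1-\operatorname{tr}(\Pi\sigma)\big)\le2\lambda,$$

so $\operatorname{tr}(\Pi\sigma)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\sum_{x,y}\mu_x\mu_yh_x(y)=\operatorname{tr}\sigma^2\ge\frac1{4r}\ge2^{-J}.$$

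Choose $x$ with $\sum_y\mu_yh_x(y)\ge2^{-J}$, and put $G_0=u\sqrt{h_x}$ and $G_j=R_A^jG_0$. Then $\|G_0\|\le1$, while for $j\le J$,

$$\|G_j\|\ge\langle G_j,u\rangle=(1+t\lambda)^{-j}\langle G_0,u\rangle\ge4^{-J}.$$

Hence some $1\le j\le J$ satisfies $\|G_{j-1}\|\le4\|G_j\|$. For this $j$ define

$$\omega=\sqrt{R^j(u^2)},\qquad\beta=\|G_j\|/2,\qquad F=(G_j-\beta\omega)_+ .$$

Since $\|\omega\|=1$, we have $\|F\|\ge\|G_j\|/2$.

The Cauchy–Schwarz inequality gives $G_j\le R^j(u\sqrt{h_x})\le\omega\sqrt{R^jh_x}$. Therefore $\omega>0$ on the support of $F$, and this support lies in $A\cap N$, where $N=\{R^jh_x>\beta^2\}\in\mathcal N$. By (6.2),

$$\operatorname{vol}(N)\le s/\beta^2\le4\cdot16^Js .$$

To bound the energy, note that $2\omega L\omega\ge L(\omega^2)$ pointwise, and that $(I+tL)\omega^2=R^{j-1}(u^2)\ge0$. Thus $tL\omega\ge-\omega/2$ wherever $\omega>0$. On the support of $F$ it follows that

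$$tL(G_j-\beta\omega)\le G_{j-1}-G_j+\beta\omega/2\le G_{j-1}.$$

Since $\mathcal E(f_+)\le\langle f_+,Lf\rangle$ for every $f$,

$$t\,\mathcal E(F)\le\langle F,G_{j-1}\rangle\le4\|F\|\,\|G_j\|\le8\|F\|^2 .$$

This gives $\mathcal E(F)\le16\lambda\|F\|^2$, and Lemma 6.1 gives $\mathcal T(F)\le\mathcal E(F)$. ∎

*Proof of Lemma 6.2.* Apply Lemma A.1 or Lemma A.2, according to which term attains the minimum in $m(A)$, and normalize $F$. In either case $1\le J\lesssim m(A)$. ∎
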